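\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\Lrev}{\mathcal{L}_{\mathrm{rev}}}
\newcommand{\Lfwd}{\mathcal{L}_{\mathrm{fwd}}}
\newcommand{\KL}[2]{\mathrm{KL}[#1\,\|\,#2]}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}

\title{Sharp Condition Number Bounds for KL-Optimal Low-Rank\\
Preconditioners in Gaussian Hamiltonian Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
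Hamiltonian Monte Carlo is often preconditioned with a diagonal plus low-rank
matrix, fitted by minimizing a KL divergence. For Gaussian targets in dimension
$N$, we determine how far the global minimizer can be from the best matrix of the
same form, as measured by the condition number $\kappa$ of Langmore et al. If a
covariance with a rank $K$ update is fitted by reverse KL, and $N\ge4(K+1)$, the
worst ratio is of order $N^{1/2}(K+1)^{1/4}$. Against the best update of rank
$k\le K$, this is divided by $\sqrt{K+1-k}$. For forward KL the ratio is unbounded
whenever $1\le K\le N-3$: the fitted $\kappa$ can grow like the optimal one raised
to the power $N-K-1$, and this exponent is sharp. For $N\ge6$, reverse KL also has
an unbounded ratio if a rank one update is applied to the scale matrix instead of
the covariance.
\end{abstract}

\noindent\textbf{Keywords:} Hamiltonian Monte Carlo, Condition Number,
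Preconditioning, Variational Inference, Factor Analysis.

\section{Introduction}

The cost of Hamiltonian Monte Carlo (HMC) depends on the coordinates in which it
is run. For a Gaussian target with scale lengths $\sigma_1\ge\cdots\ge\sigma_N$,
Langmore, Dikovsky, Geraedts, Norgaard and von Behren \cite{Langmore} measure the
number of leapfrog steps per trajectory by
$\kappa=(\sum_n(\sigma_1/\sigma_n)^4)^{1/4}$. A few long directions are enough to
make $\kappa$ large. To remove them, those authors add a low-rank term to a
diagonal preconditioner, and train both parts by reverse KL. In their experiment
this succeeds when the rank exceeds the number of long directions.

As they point out, a KL divergence is only a surrogate for $\kappa$. Their paper
began from the question of whether forward or reverse KL is the better surrogate,
and for diagonal preconditioners they find that either can win. This leaves open
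how much could be gained by replacing the KL fit with the best preconditioner of
the same form.

We answer this in the worst case over Gaussian targets, for global minimizers.
Suppose the fitted covariance is diagonal plus positive semidefinite of rank at
most $K$. Then the reverse KL fit can be improved by at most a factor
$5N^{1/2}(K+1)^{1/4}$. For $N\ge4(K+1)$ we construct targets that attain this
factor up to an absolute constant. The forward KL fit, which is maximum likelihood
factor analysis with unlimited data, admits no such factor for any
$1\le K\le N-3$. Even at rank $N-3$ it can be arbitrarily worse than a reverse KL
fit of rank one. So once a low-rank term is present, the worst case clearly favors
reverse KL.

The place where the update is applied matters too. Two forms appear in
\cite[section 5.3.4]{Langmore}: the figure caption updates the covariance, while
the text updates the scale matrix. The results above concern the covariance. For
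the scale matrix we show that reverse KL has an unbounded ratio already at rank
one, in every dimension $N\ge6$.

The closest earlier result is van der Sluis's theorem \cite{Sluis}: scaling a
positive definite matrix to unit diagonal gives a spectral condition number within
a factor $N$ of the best diagonal scaling. This covers both KL fits when $K=0$,
and \cite{Jambulapati} has a dimension-free version. Theorem \ref{thm:rev} extends
van der Sluis's theorem to rank $K$, where the factor becomes of order $N(K+1)$.
Optimal low-rank updates of a \emph{fixed} matrix come from an eigendecomposition
\cite{Spantini,Bock}. The effects studied here arise because the diagonal is
fitted as well. Such joint fits are standard in factor analysis \cite{Joreskog}
and variational inference \cite{Ong}. Linear preconditioning of Markov chains is
analyzed in \cite{HirdA}, and structured preconditioners are proposed and compared
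in \cite{Bales,HirdB,Seyboldt}. We know of no earlier approximation ratio for the
joint KL fit with $K\ge1$. Our exchange argument is inspired by the maximal volume
principle for selecting columns of a matrix \cite{Gu,Goreinov}. The factor
$(K+1)/(K+1-k)$, and the use of block examples to attain it, appear for that
problem in \cite{Guruswami}.

Section \ref{sec:setup} fixes notation. Sections \ref{sec:rev} and \ref{sec:fwd}
treat reverse and forward KL, and section \ref{sec:other} treats other forms of
the update. The longer proofs are in section \ref{sec:proofs}.

\section{Diagonal Plus Low-Rank Preconditioning}
\label{sec:setup}

The target is $p=\calN(0,C)$ on $\R^N$, with precision $P:=C^{-1}$. Given an
approximation $q=\calN(0,\Sigma)$ with $\Sigma=FF^T$, one runs HMC on $F^{-1}X$,
where $X\sim p$. Let $\beta_1\ge\cdots\ge\beta_N>0$ be the eigenvalues of
$P^{1/2}\Sigma P^{1/2}$. The preconditioned scale lengths are $\beta_n^{-1/2}$.
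For $r\in[2,\infty]$ put
\begin{equation}
  \kappa_r(\Sigma):=\left(\frac{\|\beta\|_{r/2}}{\beta_N}\right)^{1/2},
  \qquad \kappa:=\kappa_4 .
\end{equation}
Then $\kappa$ is the condition number of \cite{Langmore} after preconditioning,
and $\kappa_\infty^2=\beta_1/\beta_N$ is the spectral condition number. We always
have $\kappa_r\ge\kappa_\infty$ and $\kappa_r\ge N^{1/r}$.

The link between $\kappa$ and sampling cost in \cite{Langmore} is asymptotic and
needs a condition on the spectrum. Our statements are about the condition numbers
themselves, and do not use that link. However, every lower bound below is proved
by bounding $\kappa_\infty$. Stability of the leapfrog integrator already forces
$\kappa_\infty/2$ steps in a trajectory whose duration is the largest scale
length.

The family of preconditioners, and the best value within it, are
\begin{align*}
  \calF_K&:=\{D+UU^T\succ0:\ D=\Diag(d_1,\ldots,d_N)\succeq0,\
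     U\in\R^{N\times K}\},\\
  \kappa_r^{(K)}&:=\inf_{\Sigma\in\calF_K}\kappa_r(\Sigma),
  \qquad \kappa^{(K)}:=\kappa_4^{(K)} .
\end{align*}
With $\varphi(t):=t-1-\log t\ge0$, the two losses are
\begin{align*}
  \Lrev(\Sigma)&:=2\,\KL{q}{p}=\tr(P\Sigma)-\log\det(P\Sigma)-N
     =\sum_n\varphi(\beta_n),\\
  \Lfwd(\Sigma)&:=2\,\KL{p}{q}=\sum_n\varphi(1/\beta_n).
\end{align*}
A \emph{reverse fit} or \emph{forward fit} of rank $K$ is a global minimizer of
the corresponding loss over $\calF_K$. We allow $d_j=0$, known in factor analysis
as a Heywood case. This makes $\calF_K$ closed among positive definite matrices.
Both losses have compact sublevel sets, so fits exist. They need not be unique,
and our statements apply to all of them.

We collect some elementary facts. Multiplying $\Sigma$ by a positive scalar does
not change $\kappa_r$. Optimizing this scalar shows that
\begin{equation}\label{eq:trace}
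  \sum_n\beta_n=N\ \text{ for a reverse fit},\qquad
  \sum_n\beta_n^{-1}=N\ \text{ for a forward fit}.
\end{equation}
In both cases $\beta_N\le1$. For $v\ne0$ and $\Sigma=D+UU^T$,
\begin{equation}\label{eq:rayleigh}
  \beta_N\le\frac{v^T\Sigma v}{v^TCv}\le\beta_1,\qquad
  \beta_1\ge\|D^{1/2}PD^{1/2}\|_2\ge d_jP_{jj}.
\end{equation}
Rescaling the coordinates of both $p$ and $q$ preserves $\beta$ and $\calF_K$, so
we may assume $P_{jj}=1$ when convenient. We write $\|\cdot\|_{S^s}$ for the
Schatten $s$-norm, and $\one$ for a vector of ones.

\section{$\kappa$ for Reverse KL}
\label{sec:rev}

It is natural to fit with more rank than one expects to need. We therefore compare
the fit of rank $K$ with the best preconditioner of rank $k\le K$. Define
\begin{equation}
  \Lambda_r:=\left(\frac{N\,(K+1)^{1-2/r}}{K+1-k}\right)^{1/2},
  \qquad\text{so that}\qquad
  \Lambda_4=\frac{N^{1/2}(K+1)^{1/4}}{(K+1-k)^{1/2}} .
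\end{equation}

\begin{theorem}\label{thm:rev}
Let $0\le k\le K<N$ and $r\in[2,\infty]$.
\begin{enumerate}
\item[(i)] For every $C$, every reverse fit $\Sigma$ of rank $K$ satisfies
\[
  \kappa_r(\Sigma)\le5\,\Lambda_r\,\kappa_r^{(k)} .
\]
If $\Sigma\in\calF_K$ only brings $\KL{q}{p}$ within $\alpha$ of its minimum, the
bound holds with $5e^\alpha$ in place of $5$.
\item[(ii)] If $N\ge4(K+1)$, there is a $C$ for which every reverse fit $\Sigma$
of rank $K$ satisfies
\[
  \kappa_r(\Sigma)\ge\tfrac1{30}\,\Lambda_r\,\kappa_r^{(k)} .
\]
\end{enumerate}
\end{theorem}

The proof is in sections \ref{sec:exchange}--\ref{sec:revlower}. The difficulty in
(i) is that a long direction is charged only $\log(1/\beta_N)$, while the minimal
loss may be of order $N$ or more. Comparing the loss of the fit with that of a
good preconditioner therefore gives only an exponential bound. We show instead
that one column of $U$ can be traded cheaply for an increase in one entry of $D$.
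The freed column could be spent on any long direction that remained.

In (ii), reverse KL spends its rank on making $K+1$ entries of $D$ small. Their
sum stays bounded, although each would be about one in a diagonal fit. This is the
source of the dependence on $K$.

The same method explains the success observed in \cite{Langmore}, for the
covariance form. Say that $C$ is \emph{$\gamma$-close to $\calF_k$} if
$C\preceq\Sigma_*\preceq\gamma C$ for some $\Sigma_*\in\calF_k$. This places no
limit on the scales of the coordinates, or on the lengths of the $k$ long
directions.

\begin{proposition}\label{prop:close}
Suppose $C$ is $\gamma$-close to $\calF_k$, where $k\le\sqrt N$, and let
$\max(k,2k-1)\le K<N$. Then every reverse fit $\Sigma$ of rank $K$ has
\[
  \kappa(\Sigma)\le13\,\gamma^{3/4}N^{1/4}.
\]
\end{proposition}

Since $\kappa\ge N^{1/4}$ always, this is optimal up to a factor depending only on
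$\gamma$. The proof is in section \ref{sec:revupper}.

\section{$\kappa$ for Forward KL}
\label{sec:fwd}

Forward KL can gain a large amount from one column of $U$, by using it to
decorrelate many coordinates at once. It may prefer this to repairing a single,
far stiffer, direction. The next theorem gives the exact exponent of the resulting
loss in $\kappa$.

\begin{theorem}\label{thm:fwd}
Let $1\le K<N$.
\begin{enumerate}
\item[(i)] For every $C$, every forward fit $\Sigma$ of rank $K$ satisfies
\[
  \kappa(\Sigma)\le2N^{3/4}\big(\kappa^{(K)}\big)^{N-K-1}.
\]
\item[(ii)] Suppose $K\le N-3$. There is $c=c(N,K)>0$ such that, for every
sufficiently large $t$, some $C$ has $\kappa^{(1)}\le t$ while every forward fit
$\Sigma$ of rank $K$ has
\[
  \kappa(\Sigma)\ge c\,t^{N-K-1}.
\]
\end{enumerate}
Hence, for $1\le k\le K$, the ratio $\kappa(\Sigma)/\kappa^{(k)}$ is unbounded
over targets exactly when $K\le N-3$.
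\end{theorem}

The proof is in section \ref{sec:fwdproof}. On the targets in (ii), a reverse fit
of rank one has $\kappa\le6\sqrt N\,t$, by theorem \ref{thm:rev}.

\subsection{An equicorrelated block and one tight pair}

The failure also occurs on a very simple target. Here the power of $\gamma$ in
proposition \ref{prop:close} becomes an exponential.

\begin{proposition}\label{prop:exp}
Let $N\ge4$ and $1\le\gamma\le N-1$. There is a $C$ that is $\gamma$-close to
$\calF_1$, for which every forward fit $\Sigma$ of rank one has
\[
  \kappa(\Sigma)\ge\frac{2^{\gamma/2}}{6N^2}.
\]
\end{proposition}

\begin{proof}
Put $n=N-2$ and $B=\{3,\ldots,N\}$. Take the correlation matrix
\[
  C=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}\oplus C_B,\qquad
  C_B:=\frac{I+\frac{\gamma-1}{n}\one\one^T}{1+\frac{\gamma-1}{n}},
  \qquad 0\le\rho<1.
\]
Replacing $C_B$ by $\|C_B\|_2I$ shows that $C$ is $\gamma$-close to $\calF_1$.
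Since $\log(1+x)\ge x\log2$ on $[0,1]$, the number $\theta:=-\log\det C_B$
satisfies $e^\theta\ge2^{\gamma-1}/N$. If $\theta\le2$, the claimed bound is less
than one. Otherwise choose $\rho$ with $1-\rho^2=e^{2-\theta}$. The matrix
$I_2\oplus C_B\in\calF_1$ then has $\Lfwd=\theta-2$.

Let $\Sigma=D+uu^T$ be a forward fit. The gradient of the loss is
$\Omega=\Sigma^{-1}(\Sigma-C)\Sigma^{-1}$, and optimality gives $\Omega u=0$ and
$d_j\Omega_{jj}=0$. So $\Sigma-C=\Sigma\Omega\Sigma=D\Omega D$ has zero diagonal,
as is classical \cite{Joreskog}. That is, $d_j+u_j^2=1$.

Suppose $d_1\le1/(2N^3)$. The covariance of $X_B$ given $X_1$ is $C_B$ under $p$,
and $\Sigma':=D_B+d_1u_Bu_B^T$ under $q$. By \eqref{eq:trace} we have
$C\preceq N\Sigma$. Schur complements are monotone, so $C_B\preceq N\Sigma'$, and
hence $d_j\ge1/N-d_1\ge1/(2N)$ for $j\in B$. It follows that
$d_1u_B^TD_B^{-1}u_B\le1/N$, and
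\[
  D_B\preceq\Sigma'\preceq\Delta:=(1+1/N)D_B .
\]
Apply the chain rule for KL, and keep only the covariance part of the term for
$X_B$ given $X_1$. This gives
\begin{align*}
  \Lfwd(\Sigma)&\ge\tr(\Sigma'^{-1}C_B)-n+\log\det\Sigma'+\theta\\
  &\ge\big[\tr(\Delta^{-1})-n+\log\det\Delta\big]-1+\theta\ \ge\ \theta-1,
\end{align*}
contradicting optimality. So $d_1>1/(2N^3)$, and by \eqref{eq:rayleigh},
\[
  \kappa(\Sigma)^2\ge\beta_1\ge\frac{d_1}{1-\rho^2}\ge\frac{2^\gamma}{4e^2N^4}.
  \qedhere
\]
\end{proof}

For example, take $\gamma=\log^2N$. On the same target and at rank one, the
reverse fit has $\kappa=O(N^{1/4}\log^{3/2}N)$, while $\kappa$ for the forward fit
grows faster than any power of $N$.

\section{Other Forms of the Update}
\label{sec:other}

\subsection{Updating the precision}

Replacing $(C,\Sigma)$ by $(C^{-1},\Sigma^{-1})$ inverts the $\beta_n$. This
exchanges the two losses and preserves $\kappa_\infty$. So for the family
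$\{\Sigma:\Sigma^{-1}\in\calF_K\}$ the roles are reversed. Forward KL obeys
theorem \ref{thm:rev} with $r=\infty$, and reverse KL has an unbounded ratio for
$1\le K\le N-3$.

\subsection{Updating the scale matrix}

The text of \cite{Langmore} takes $F=D+UU^T$ and $\Sigma=FF^T$. At rank one, and
with a nonnegative diagonal, this is the family
\[
  \calS:=\{(D+uu^T)^2\succ0:\ D\succeq0\text{ diagonal},\ u\in\R^N\}.
\]
It is a cone, closed among positive definite matrices. So minimizers of $\Lrev$
over $\calS$ exist and satisfy $\sum_n\beta_n=N$. They need not be good
preconditioners.

\begin{proposition}\label{prop:scale}
Let $N\ge6$. There is $c=c(N)>0$ such that, for every sufficiently large $t$, some
$C$ has the following properties. A matrix in $\calS\cap\calF_1$ achieves
$\kappa\le t$, and every minimizer $\Sigma$ of $\Lrev$ over $\calS$ has
$\kappa(\Sigma)\ge c\,t^{N-4}$.
\end{proposition}

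The proof is in section \ref{sec:scaleproof}. On these targets, keeping the loss
and the rank but moving the update to the covariance gives
$\kappa\le6\sqrt N\,t$.

\section{Proof of the Main Results}
\label{sec:proofs}

\subsection{Exchanging one column}
\label{sec:exchange}

In this section and the next we assume $P_{jj}=1$ for all $j$.

\begin{lemma}\label{lem:first}
Let $\Sigma=D+UU^T$, with $U\in\R^{N\times K}$, be a reverse fit of rank $K$. Put
$Q:=\Sigma^{-1}$ and $A:=U^TQU$. Then
\[
  PU=QU,\qquad 0\preceq A\preceq I,\qquad 0\le d_j\le1,\qquad
  \sum_j(1-d_j)\le K .
\]
\end{lemma}

\begin{proof}
The gradient of $\Lrev$ is $P-Q$. Varying $U$ gives $PU=QU$, and rescaling $d_j$
gives $d_j=d_jQ_{jj}$. From $UU^T\preceq\Sigma$ and $D\preceq\Sigma$ we get
$A\preceq I$ and $d_jQ_{jj}\le1$. Finally,
$N=\tr(Q\Sigma)=\sum_jd_j+\tr A$, and $\tr A\le K$.
\end{proof}

Now fix $k\le K$, a diagonal $E\succeq0$, and $V\in\R^{N\times k}$, such that
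\begin{equation}\label{eq:comparator}
  C\preceq E+VV^T .
\end{equation}
Put $m:=K+1-k$. Let $\tau$ be the sum of the $2K+2$ largest diagonal entries of
$E$, or of all of them if $N<2K+2$.

\begin{lemma}\label{lem:remove}
With this notation,
\[
  \min_{\calF_K}\Lrev\le\min_{\calF_{K+1}}\Lrev+1+\log\Big(1+\frac\tau m\Big).
\]
\end{lemma}

\begin{proof}
Let $\Sigma=D+UU^T$ be a reverse fit of rank $K+1$, with $Q$ and $A$ as in lemma
\ref{lem:first}. For a unit vector $y\in\R^{K+1}$ and a coordinate vector
$\mathbf e_j$, set
\[
  \Sigma_{y,j}:=(D+\mathbf e_j\mathbf e_j^T)+U(I-yy^T)U^T .
\]
This lies in $\calF_K$ if it is nonsingular. Also
$\tr(P\Sigma_{y,j})\le\tr(P\Sigma)+1$. The determinant formula for a rank two
update gives
\[
  \frac{\det\Sigma_{y,j}}{\det\Sigma}
  =(1-y^TAy)(1+Q_{jj})+(QUy)_j^2
  \ \ge\ (1-y^TAy)+(QUy)_j^2 .
\]
Let $\rho$ be the maximum of the last expression over $y$ and $j$. Both of its
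terms are nonnegative, so each is always at most $\rho$. It suffices to prove
$\rho\ge m/(m+\tau)$.

The matrix $V^TQU$ is $k\times(K+1)$. So there is $Y\in\R^{(K+1)\times m}$ with
orthonormal columns and $V^TQUY=0$. Put $G:=QUY=PUY$, and let $w_j$ be the squared
norm of row $j$ of $G$. By the definition of $\rho$,
\begin{equation}\label{eq:rho}
  w_j\le\rho,\qquad \tr\big(Y^T(I-A)Y\big)\le m\rho .
\end{equation}
Since $D=\Sigma-UU^T$, we have $G^TDG=Y^T(A-A^2)Y\preceq Y^T(I-A)Y$. Together with
\eqref{eq:rho} and lemma \ref{lem:first}, this gives
\[
  \sum_jw_j=\tr(G^TDG)+\sum_j(1-d_j)w_j\le m\rho+(K+1)\rho\le(2K+2)\rho .
\]
Each $w_j$ lies in $[0,\rho]$, and so $\sum_jE_{jj}w_j\le\rho\tau$.

On the other hand, $G=PUY$ gives $G^TCG=Y^TU^TPUY=Y^TAY$. Using \eqref{eq:rho},
\eqref{eq:comparator} and $V^TG=0$,
\[
  m-m\rho\le\tr(G^TCG)\le\tr(G^TEG)=\sum_jE_{jj}w_j\le\rho\tau .
\]
This is the required bound on $\rho$.
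\end{proof}

\begin{lemma}\label{lem:long}
Suppose $\Sigma\in\calF_K$ has $\beta_N\le1$ and
$\Lrev(\Sigma)\le\min_{\calF_K}\Lrev+2\alpha$. Then
\[
  \frac1{\beta_N}\le e^{2+2\alpha}\,\frac{m+\tau}{m}.
\]
\end{lemma}

\begin{proof}
Let $v$ be a unit eigenvector of $P^{1/2}\Sigma P^{1/2}$ for $\beta_N$. Adding
$(1-\beta_N)C^{1/2}vv^TC^{1/2}$ to $\Sigma$ gives a member of $\calF_{K+1}$. It
moves $\beta_N$ to one and fixes the other eigenvalues, so it lowers the loss by
$\varphi(\beta_N)$. By lemma \ref{lem:remove},
\[
  \log(1/\beta_N)-1\le\varphi(\beta_N)\le2\alpha+1+\log(1+\tau/m).\qedhere
\]
\end{proof}

\subsection{Upper bounds for reverse KL}
\label{sec:revupper}

\begin{proof}[Proof of theorem \ref{thm:rev} (i)]
Put $s=r/2$. Rescale $\Sigma$ so that $\sum_n\beta_n=N$. This preserves $\kappa_r$
and does not increase the loss. Now $\beta_N\le1$ and $\|\beta\|_s\le N$.

Take any $\Sigma_*=E+VV^T\in\calF_k$, scaled so that the smallest eigenvalue of
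$P^{1/2}\Sigma_*P^{1/2}$ is one. Then \eqref{eq:comparator} holds. The matrix
$E^{1/2}PE^{1/2}$ has diagonal $(E_{jj})$, and has the same eigenvalues as
$P^{1/2}EP^{1/2}\preceq P^{1/2}\Sigma_*P^{1/2}$. Therefore
\[
  \|(E_{jj})_j\|_s\le\|E^{1/2}PE^{1/2}\|_{S^s}
  \le\|P^{1/2}\Sigma_*P^{1/2}\|_{S^s}=\kappa_r(\Sigma_*)^2 .
\]
H\"older's inequality gives $\tau\le2(K+1)^{1-1/s}\kappa_r(\Sigma_*)^2$. Also
$m\le(K+1)^{1-1/s}N^{1/s}\le(K+1)^{1-1/s}\kappa_r(\Sigma_*)^2$. By lemma
\ref{lem:long},
\[
  \kappa_r(\Sigma)^2\le\frac N{\beta_N}
  \le3e^{2+2\alpha}\Lambda_r^2\,\kappa_r(\Sigma_*)^2 .
\]
Since $3e^2<25$, taking the infimum over $\Sigma_*$ finishes the proof.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:close}]
Write $\Sigma_*=E+VV^T$. From $E\preceq\gamma C$ we get
$E^{1/2}PE^{1/2}\preceq\gamma I$, and so $E_{jj}\le\gamma$. The condition on $K$
gives $K+1\le2m$. Thus $\tau\le4m\gamma$, and lemma \ref{lem:long} gives
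$1/\beta_N\le5e^2\gamma$.

It remains to bound $\|\beta\|_2$. Put $\ell_j:=E_{jj}(\Sigma_*^{-1})_{jj}$. As in
lemma \ref{lem:first}, $\ell_j\le1$ and
$\sum_j(1-\ell_j)=\tr(V^T\Sigma_*^{-1}V)\le k$. Since $\Sigma_*^{-1}\preceq P$, we
also have $\ell_j\le E_{jj}$. Hence the set $B:=\{j:E_{jj}<1/2\}$ has at most $2k$
elements, and the principal submatrix $P_B$ has $\|P_B\|_{S^2}\le2k$. On the
complement, $P_{B^c}\preceq2\gamma I$, so
$\|P_{B^c}\|_{S^2}^2\le2\gamma\tr P_{B^c}\le2\gamma N$.

Let $I_B$ and $I_{B^c}$ be the coordinate projections. By lemma \ref{lem:first},
the fit satisfies $\Sigma\preceq I_B+I_{B^c}+UU^T$ and $U^TPU\preceq I$.
Conjugating by $P^{1/2}$ and using the triangle inequality,
\[
  \|\beta\|_2\le2k+\sqrt{2\gamma N}+\sqrt K\le(3+\sqrt2)\sqrt{\gamma N}.
\]
The result follows, as $5e^2(3+\sqrt2)<13^2$.
\end{proof}

\subsection{The lower bound for reverse KL}
\label{sec:revlower}

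\begin{proof}[Proof of theorem \ref{thm:rev} (ii)]
Put $s=r/2$, $n=K+1$, $m=n-k$, and $N_0=N-3n\ge N/4$.

\emph{The target.} Split $\{1,\ldots,n\}$ into $m$ groups, each of size at least
$\lfloor n/m\rfloor$. With $\one_g$ the indicator vector of group $g$, let
$\Gamma:=I+\sum_g\one_g\one_g^T$. Let $\Pi$ project onto the orthogonal complement
of the vectors $\one_g$. Then $\Pi$ has rank $k$, and
\begin{equation}\label{eq:Gamma}
  \Gamma_{jj}=2,\qquad \Pi\preceq\Gamma^{-1}\preceq\Pi+\frac mnI .
\end{equation}
Write points of $\R^N$ as $(x,y_1,\ldots,y_n,z)$, with $x\in\R^n$, $y_j\in\R^2$
and $z\in\R^{N_0}$. Call $(x_j,y_j)$ the $j$th \emph{triple}. Put
$H_l:=(I_l+\one\one^T)/2$ and $w:=(1,1)^T/\sqrt3$. For $\eps>0$, let $P$ be the
matrix of the quadratic form
\begin{equation}\label{eq:form}
  \eps\,x^T\Gamma x+\sum_{j=1}^n(y_j-x_jw)^TH_2(y_j-x_jw)+z^TH_{N_0}z .
\end{equation}
Since $w^TH_2w=1$, the diagonal of $P$ is $1+2\eps$ on the $x$ coordinates, and
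one elsewhere. Define $Jx:=(x,x_1w,\ldots,x_nw,0)$. Then $J^TJ=\frac53I$, and
\[
  C=\eps^{-1}J\Gamma^{-1}J^T+C_0 ,
\]
where $0\preceq C_0\preceq2I$, and $C_0$ vanishes in the $x$ rows and columns. We
let $\eps\to0$ with everything else fixed.

\emph{A good preconditioner.} Let $I_{xy}$ project onto the $3n$ coordinates of
the triples. By \eqref{eq:Gamma},
\[
  \Sigma_*:=\eps^{-1}J\Pi J^T+\frac{5m}{3n\eps}I_{xy}+2I
\]
lies in $\calF_k$ and dominates $C$. So
$\kappa_r(\Sigma_*)^2\le\|P^{1/2}\Sigma_*P^{1/2}\|_{S^s}$. The first term of
$\Sigma_*$ is at most $C$, so the first and third terms contribute $O(1)$ to this
norm. The submatrix of $P$ on the triples tends to a direct sum of $n$ positive
semidefinite blocks of trace three, whose $S^s$ norm is at most $3n^{1/s}$. Hence
\begin{equation}\label{eq:optupper}
  \limsup_{\eps\to0}\ \eps\,\big(\kappa_r^{(k)}\big)^2\le5m\,n^{1/s-1}.
\end{equation}

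\emph{The limiting loss.} Take any sequence $\eps\to0$, and any reverse fits
$\Sigma_\eps=D_\eps+U_\eps U_\eps^T$ of rank $K$. Write
$U_\eps=\eps^{-1/2}JZ_\eps+U'_\eps$, where $Z_\eps\in\R^{n\times K}$ and the $x$
rows of $U'_\eps$ vanish. By \eqref{eq:trace} and \eqref{eq:form},
\begin{equation}\label{eq:bounded}
  N=\tr(P\Sigma_\eps)\ge\tr D_\eps+\tr(Z_\eps^T\Gamma Z_\eps)
    +\tfrac12\|U'_\eps\|_{S^2}^2 .
\end{equation}
So $U'_\eps$ is bounded, and along a subsequence $(D_\eps,Z_\eps)\to(D,Z)$.

For any matrix $M$, expansion in principal minors gives
$\det(D+M)=\sum_{R}\det(M_{RR})\prod_{l\notin R}d_l$. With $M=U_\eps U_\eps^T$,
only sets with $|R|\le K$ contribute. As $\sqrt\eps\,U_\eps\to JZ$,
\[
  \eps^K\det\Sigma_\eps\ \to\
  \Theta(D,Z):=\sum_{|R|=K}\det\big((JZ)_R\big)^2\prod_{l\notin R}d_l ,
\]
where $(JZ)_R$ consists of the rows in $R$, and an empty determinant is one.

Up to a term independent of $\Sigma$, the loss equals
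$\tr(P\Sigma)-\log(\eps^K\det\Sigma)$. By \eqref{eq:bounded}, the lower limit of
this expression along our fits is at least
\[
  \Phi(D,Z):=\tr D+\tr(Z^T\Gamma Z)-\log\Theta(D,Z).
\]
For fixed $(\tilde D,\tilde Z)$ with $\tilde D\succeq0$ and
$\Theta(\tilde D,\tilde Z)>0$, the competitors
$\tilde D+\eps^{-1}J\tilde Z\tilde Z^TJ^T\in\calF_K$ have limiting value
$\Phi(\tilde D,\tilde Z)$. Therefore $(D,Z)$ minimizes $\Phi$. In particular,
$\Theta(D,Z)>0$.

\emph{The limiting diagonal.} Denote the entries of $D$ on the $j$th triple by
$(d_j,d_j',d_j'')$, with $d_j$ belonging to $x_j$. The rows of $JZ$ within a triple
are parallel, and its $z$ rows vanish. So a set $R$ contributes to $\Theta$ only if
it omits one triple and takes one row from each of the others. This gives
\begin{gather*}
  \Theta=\det(D_z)\sum_{i=1}^n\det(Z_{-i})^2\,a_i\prod_{j\ne i}b_j,\\
  a_j:=d_jd_j'd_j'',\qquad b_j:=d_j'd_j''+\tfrac13d_j(d_j'+d_j''),
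\end{gather*}
where $Z_{-i}$ is $Z$ without row $i$, and $D_z$ is the $z$ block of $D$. This
block enters $\Phi$ only through $\tr D_z-\log\det D_z$, so $D_z=I$.

Put $S:=d_1+\cdots+d_n$ and $\zeta:=\max_i\det(Z_{-i})^2$. Since $a_i\le d_ib_i$,
we have $\Theta\le\zeta S\prod_jb_j$. With $\bar d=(d_j'+d_j'')/2$ we have
$b_j\le\bar d\,(\bar d+\frac23d_j)$. Applying $\log t\le t-1$ to each factor,
\[
  d_j+d_j'+d_j''-\log b_j\ge2+\tfrac13d_j .
\]
Hence, with $c_Z:=N_0+2n+\tr(Z^T\Gamma Z)-\log\zeta$,
\[
  \Phi(D,Z)\ge c_Z+\tfrac13S-\log S .
\]
Now keep $Z$ and $D_z$. Give the entries $(1,1,1)$ to one triple $i$ that attains
$\zeta$, and $(0,1,1)$ to all the others. This makes $\Theta=\zeta$ and
$\Phi=c_Z+1$. By minimality $S/3-\log S\le1$, which forces $S<10$.

\emph{Conclusion.} There are $K+1$ coordinates $x_j$. So some $v$ supported on
them has $U_\eps^Tv=0$ and $\|v\|_\infty=1$. Far enough along the subsequence,
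$v^T\Sigma_\eps v=v^TD_\eps v\le10$. The Cauchy--Schwarz inequality and
\eqref{eq:Gamma} give
\[
  v^TCv=\eps^{-1}v^T\Gamma^{-1}v\ge\eps^{-1}\max_j\frac{v_j^2}{\Gamma_{jj}}
  =\frac1{2\eps}.
\]
By \eqref{eq:rayleigh}, $\beta_N\le20\eps$. Since $D_z=I$, \eqref{eq:rayleigh}
also gives $\liminf\beta_1\ge\|H_{N_0}\|_2\ge N/8$. With \eqref{eq:optupper},
\[
  \liminf\ \frac{\kappa_\infty(\Sigma_\eps)^2}{\big(\kappa_r^{(k)}\big)^2}
  \ge\frac{N/160}{5m\,n^{1/s-1}}=\frac{\Lambda_r^2}{800}.
\]
Every sequence of fits has a subsequence with this property, and $800<30^2$. So
for all small enough $\eps$, every fit satisfies the claimed bound.
\end{proof}

\subsection{The exponent for forward KL}
\label{sec:fwdproof}

Throughout this section $n:=N-K-1$.

\begin{proof}[Proof of theorem \ref{thm:fwd} (i)]
Take $\Sigma_*=E+VV^T\in\calF_K$, scaled so that
$C\preceq\Sigma_*\preceq\gamma C$ with
$\gamma=\kappa_\infty(\Sigma_*)^2\le\kappa(\Sigma_*)^2$. The eigenvalues
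$\mu_1\le\cdots\le\mu_N$ of $P^{1/2}EP^{1/2}$ satisfy $\mu_N\le\gamma$ and, by
interlacing, $\mu_{K+1}\ge1$. Start from $E/\mu_{K+1}$, and raise the $K$ smallest
eigenvalues to one as in lemma \ref{lem:long}. This gives a member of $\calF_K$
for which $K+1$ of the $\beta_i$ equal one, and the other $n$ lie in $[1,\gamma]$.
Its forward loss is at most $n\log\gamma$.

A forward fit therefore has $\log\beta_1-1\le\varphi(1/\beta_1)\le n\log\gamma$.
By \eqref{eq:trace} it also has $1/\beta_N\le N$. So
$\kappa(\Sigma)^2\le\sqrt N\beta_1/\beta_N\le eN^{3/2}\kappa(\Sigma_*)^{2n}$.
Take the infimum over $\Sigma_*$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:fwd} (ii)]
Fix $a_0,\ldots,a_{N-2}\in\R^K$, any $K$ of which are linearly independent. The
positive constants $c_i$ below depend only on $N$ and these vectors. Let
$f\in\R^K$ and $\zeta,\xi_0,\ldots,\xi_{N-2}\in\R$ be independent standard
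normals. For $\delta,\eta\in(0,1]$, let $C$ be the covariance of
\[
  X:=\Big(Y_1,\ldots,Y_{N-2},\ \zeta,\ \zeta+\frac\eta\delta Y_0\Big),\qquad
  Y_j:=a_j^Tf+\delta\xi_j .
\]
This is an invertible linear image of $(Y,\zeta)$.

\emph{Two competitors.} If $(Y,\zeta)$ were standard normal, $X$ would have
covariance
\[
  \Sigma_*=\Diag(1,\ldots,1,0,\eta^2/\delta^2)
   +(\mathbf e_{N-1}+\mathbf e_N)(\mathbf e_{N-1}+\mathbf e_N)^T\in\calF_1 .
\]
Preconditioning with $\Sigma_*$ leaves the covariance of $(Y,\zeta)$, whose
eigenvalues are at least $\delta^2$ and are bounded above. So
$\kappa^{(1)}\le c_1/\delta$.

Next, $C=WW^T+C'$, where $Wf$ is the conditional mean of $X$ given $f$, and
\[
  C'=\delta^2I_{N-2}\oplus\begin{pmatrix}1&1\\1&1+\eta^2\end{pmatrix}.
\]
Replacing $C'$ by its diagonal gives a member of $\calF_K$. Adding the independent
vector $Wf$ to both distributions cannot increase a KL divergence, so
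\begin{equation}\label{eq:fwdcomp}
  \min_{\calF_K}\Lfwd\le\log(1+\eta^{-2})\le\log(2/\eta^2).
\end{equation}

\emph{The fit does not repair the last pair.} Let $\Sigma=D+UU^T$ be a forward
fit, so that $C\preceq N\Sigma$. Let $R$ consist of $N-1$ and any $K$ indices from
$\{1,\ldots,N-2\}$. Then $C_{RR}\succeq c_2I$. Some unit vector $v$ supported on
$R$ has $U^Tv=0$, and so $c_2\le Nv^TDv$. Thus every such $R$ contains an index
with $d_j\ge c_3:=c_2/N$.

Let $\mathcal T$ be the space of $g=(g_0,\ldots,g_{N-2})$ with $\sum_jg_ja_j=0$.
It has dimension $n$. For $g\in\mathcal T$ put
\[
  v(g):=\Big(g_1,\ldots,g_{N-2},\ -\frac\delta\eta g_0,\ \frac\delta\eta g_0\Big).
\]
Then $v(g)^TX=g^TY=\delta g^T\xi$, and so
\begin{equation}\label{eq:relation}
  v(g)^TCv(g)=\delta^2\|g\|_2^2 .
\end{equation}

Suppose $d_{N-1}<c_3$. Then at most $K-1$ indices in $\{1,\ldots,N-2\}$ have
$d_j<c_3$. Together with the index $0$ they form a set of size at most $K$, and no
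nonzero $g\in\mathcal T$ is supported on such a set. There are finitely many such
sets, so
\[
  v(g)^T\Sigma v(g)\ge c_3\sum_{1\le j\le N-2:\ d_j\ge c_3}g_j^2\ \ge\ c_4\|g\|_2^2,
  \qquad g\in\mathcal T .
\]
By \eqref{eq:relation} and the Courant--Fischer theorem, $\beta_n\ge c_4/\delta^2$.
Hence
\[
  \Lfwd(\Sigma)\ge\sum_{i=1}^n(\log\beta_i-1)\ge n\log\delta^{-2}-c_5 .
\]
Now set $\eta:=M\delta^n$, with $M^2>2e^{c_5}$ fixed and $\delta$ small enough that
$\eta\le1$. The last display then contradicts \eqref{eq:fwdcomp}. So
$d_{N-1}\ge c_3$.

Finally, fix $g\in\mathcal T$ with $g_0=1$, which exists because $a_1,\ldots,a_K$
span $\R^K$. Then $v(g)^T\Sigma v(g)\ge c_3\delta^2/\eta^2$. By
\eqref{eq:relation} and $\beta_N\le1$,
\[
  \kappa_\infty(\Sigma)^2\ge\beta_1\ge\frac{c_3}{\|g\|_2^2M^2}\,\delta^{-2n}.
\]
Taking $\delta=c_1/t$ completes the proof.
\end{proof}

\subsection{The scale matrix}
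\label{sec:scaleproof}

\begin{proof}[Proof of proposition \ref{prop:scale}]
The positive constants $c_i$ depend only on $N$. Put $l=N-3$,
$h=\one/\sqrt l\in\R^l$, and $a=(\delta,h)\in\R^{l+1}$. For $\delta,\eta\in(0,1]$
and $T>0$, let
\[
  F_1:=\eta I_2+\tfrac12\one\one^T,\qquad F_2:=\Diag(0,I_l)+aa^T,\qquad
  C:=(TF_1)^2\oplus F_2^2 .
\]
Write points of the second block as $(\delta x,y)$, with $x\in\R$ and $y\in\R^l$.
Solving the linear system gives
\begin{equation}\label{eq:decoy}
  \|F_2^{-1}(\delta x,y)\|_2^2=\|y-xh\|_2^2+\delta^{-2}(2x-h^Ty)^2 .
\end{equation}
Let $P_2$ be the matrix of this form in $(x,y)$. Its eigenvalues lie in
$[c_1,c_2\delta^{-2}]$, and all but one are at most $c_2$. Its diagonal entries are
at least $\delta^{-2}/l$.

The matrix $(TF_1)^2\oplus\Diag(\delta^2,I_l)$ lies in $\calS\cap\calF_1$, and by
\eqref{eq:decoy} it has $\kappa\le c_3/\delta$. The matrix
$(T\eta I_2)^2\oplus F_2^2$ lies in $\calS$. It has $\beta_N=\eta^2/(1+\eta)^2$,
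and its other $\beta_i$ equal one. So for every $T$,
\begin{equation}\label{eq:scalecomp}
  \min_{\calS}\Lrev\le\log(4/\eta^2).
\end{equation}

Consider, on the second block alone, a covariance $\Delta+ww^T\preceq NF_2^2$ with
$\Delta\succeq0$ diagonal. In the coordinates $(x,y)$ we have
$\Delta_{jj}(P_2)_{jj}\le N$, so $\Delta\preceq Nl\delta^2I$. Thus
$P_2^{1/2}\Delta P_2^{1/2}$ has $l$ eigenvalues at most $c_4\delta^2$, and at least
$l-1=N-4$ such eigenvalues remain after the rank one update. The reverse loss of
such a covariance against $F_2^2$ is therefore at least
\begin{equation}\label{eq:scalelower}
  (N-4)\log\delta^{-2}-c_5 ,
\end{equation}
with the value $+\infty$ if it is singular. Set $\eta:=M\delta^{N-4}$, with
$M^2>4e^{c_5}$ fixed and $\delta$ small enough that $\eta\le1$. Then
\eqref{eq:scalelower} exceeds the right side of \eqref{eq:scalecomp}.

Now fix $\delta$, let $T\to\infty$ along any sequence, and take minimizers
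$\Sigma=(D+uu^T)^2$. Splitting $D$ and $u$ according to the two blocks,
\begin{align*}
  \Sigma_{11}&=(D_1+u_1u_1^T)^2+\|u_2\|_2^2\,u_1u_1^T,\\
  \Sigma_{22}&=(D_2+u_2u_2^T)^2+\|u_1\|_2^2\,u_2u_2^T .
\end{align*}
Since $\Sigma\preceq NC$, the quantities $D_1/T$, $D_2$, $u_2$ and
$\|u_1\|_2u_2$ are bounded. If $\|u_1\|_2\to\infty$ along a subsequence, then
$u_2\to0$, and $\Sigma_{22}$ has a limit point of the form
$\Delta+ww^T\preceq NF_2^2$. The loss of a marginal is at most the full loss, so
\eqref{eq:scalelower} would contradict \eqref{eq:scalecomp}. Hence $u_1$ is
bounded.

The off-diagonal entry of $\Sigma_{11}$ is then $O(T)$. Its trace is at least a
constant times $T^2$, because \eqref{eq:scalecomp} bounds $\beta_N$ below uniformly
in $T$. For $v_\pm=(1,\pm1,0,\ldots,0)$ this gives
\[
  \frac{v_-^T\Sigma v_-}{v_+^T\Sigma v_+}\to1,\qquad\text{while}\qquad
  \frac{v_+^TCv_+}{v_-^TCv_-}=\frac{(1+\eta)^2}{\eta^2}.
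\]
By \eqref{eq:rayleigh}, for large $T$ every minimizer has
$\kappa_\infty\ge1/\eta=\delta^{-(N-4)}/M$. Take $\delta=c_3/t$.
\end{proof}

\end{document}
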